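# The Value of Full Observability: Matching Bounds on Reverse-Engineering Noisy Feedforward Networks from Partial Recordings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Artificial neural networks are thought to be easier to reverse-engineer than brains because all their neurons can be observed at once. Complexity analyses of circuit finding assume such access, so they cannot say how much it helps. We measure its value. Our model is a feedforward network with $N$ neurons, polynomially bounded integer weights and activations, and background noise that is redrawn on every trial. The experimenter chooses before each trial which neurons to record or perturb. For ReLU networks of any depth, recording three neurons per trial reproduces every fully observed experiment with polynomial overhead. For threshold networks of depth $L$, from a large constant up to a small power of $N$, learning to predict all activations takes $N^{\Theta(L)}$ trials in the worst case, whether three or $N^{0.99}$ neurons are recorded per trial. Recording a constant fraction makes the cost polynomial. The lower bound follows from a stronger theorem. Any Boolean circuit can be stored in the fixed weights of a specially constructed threshold network so that one fully observed trial reveals it. Yet trials that record or silence $N^{0.99}$ neurons, and excite a small power of $N$, reveal only its size and input-output behavior, up to error $\exp(-N^{\Omega(1)})$. None of these results relies on a complexity conjecture.

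**Keywords:** reverse-engineering; observability; perturbability; circuit finding; neural recording; sample complexity; private circuits.

> You see, but you do not observe.
>
> Sherlock Holmes (*A Scandal in Bohemia*, 1891)

## Introduction

A neuroscientist records part of a system whose state changes from trial to trial. A researcher studying an artificial neural network (ANN) can record all of it. This contrast is a main argument for using ANNs to speed up the study of cognition (Lindsay & Bau, 2023).

Adolfi, Vilas, and Wareham (2024) challenged the argument. They proved that finding small sufficient circuits is intractable even when the whole network is given, and suggested that observability and perturbability may be overrated. The claim at issue, however, compares two kinds of access. A problem can be hard with full access and far harder without it. To settle the comparison, one must determine what it costs a partially informed experimenter to catch up with a fully informed one.

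We determine this cost for noisy feedforward networks with polynomially bounded integer weights and activations. With ReLU neurons it is polynomial, and three electrodes suffice. With all-or-none neurons its worst-case exponent is proportional to depth. Moreover, one can construct deep all-or-none networks on which extensive partial recordings and lesions are no more informative than behavior. Every neuron in these networks can be recorded, and their weights never change.

**Overview.** **[§1] Observability and its Folklore** reviews three intuitions and the work closest to each. **[§2] Conceptualization and Formalization** defines networks, trials, and two reverse-engineering problems. **[§3] Complexity Analyses** collects the tools we use. **[§4] Complexity-Theoretic Results** states and proves the upper and lower bounds. **[§5] Discussion** considers their implications and limits.

## §1 Observability and its Folklore

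**I. Seeing everything is a shortcut.** Formal work on interpretability usually takes the weights as input (Barceló et al., 2020; Adolfi et al., 2024, 2025; Hadad et al., 2026). He et al. (2026) study experiments instead. They express the cost of certifying a mechanistic claim as an information distance, and give small examples in which units that are never recorded make mechanisms indistinguishable. Angluin et al. (2009) learn circuits by fixing many wires while observing only the output. We allow every neuron to be recorded and limit how many are reached *together*.

**II. Partial recordings can be stitched.** Neuroscientists combine overlapping recordings to infer connectivity (Turaga et al., 2013; Simeon, 2026). Using a Gaussian approximation and simulations, Soudry et al. (2013) report a cost inversely quadratic in the recorded fraction. Jayakumar et al. (2026) learn Ising models of bounded width from low-order statistics.

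Learning theory treats the single-neuron case as *restricted focus of attention* (Ben-David & Dichterman, 1998). Under a known input distribution, a threshold function is determined by its mean and its correlations with single inputs (Chow, 1961). Under an unknown distribution, learning can be impossible (Birkendorf et al., 1998; Bullins et al., 2016). Such impossibility proofs choose the distribution together with the target. They do not transfer directly to a network, where that distribution must be produced by other neurons that can themselves be studied.

**III. Probing and lesioning reveal more than behavior.** Private circuits resist bounded probing and tampering (Ishai et al., 2003, 2006). They are the closest precedent for our lower bound. Their secrets, however, arrive freshly encoded or reside in a memory that is re-randomized between runs. A feedforward network has no such memory. If shares of its secret were stored as constants, one electrode could read them over successive trials. Our main new ingredient is a protocol by which a network reads a secret from its own fixed weights almost without exposing it (Lemma 4).

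## §2 Conceptualization and Formalization

### §2.1 Neural network architecture

**Definition 1** (Network). A *network* has $N$ neurons in layers $0,\dots,L$. Layer 0 is binary. It consists of *stimulus* neurons and *background* neurons, the latter being independent fair bits. A neuron $v$ in a later layer outputs
$$h_v=f_v(w_v\cdot z).$$
Here $z$ lists the preceding layer's activations followed by a constant 1, and $w_v$ is an integer vector. The function $f_v:\mathbb Z\to\mathbb Z$ is nondecreasing and computable in polynomial time. One neuron in layer $L$ is the *output*.

A *rectifier* (ReLU) has $f_v(t)=\max(0,t)$. A *threshold neuron* has $f_v(t)=\mathbf 1[t\ge0]$. The network has *range* $A\ge2$ if all weights, biases, and activations lie in $[-A,A]$.

The multi-layer perceptrons of Adolfi et al. (2024), scaled to integers, have rectifiers in their hidden layers and threshold neurons in the last. We have designated part of their input as background to model trial-to-trial variability.

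### §2.2 Experiments and queries

**Definition 2** (Trial). In a *$(k,e)$-trial*, the experimenter chooses a stimulus and *touches* at most $k$ neurons, in any layers. Each touched neuron is recorded, silenced (forced to 0), or excited (forced to 1). At most $e$ are excited. A fresh background is then drawn, and the recorded values are returned.

The experimenter knows the layer sizes, the functions $f_v$, and $A$. Each trial may depend on earlier outcomes. A *fully observed* trial returns all activations. Full perturbability gives full observability within a factor $N$: one can fix the entire background and read the neurons one at a time.

**Problem 1.** REPLICA

*Input:* Trial access to a network, a source of random stimuli, and $\varepsilon>0$.

*Output:* An *$\varepsilon$-replica*. This is a program that, given a random stimulus and background, returns all $N$ activations correctly with probability at least $1-\varepsilon$.

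**Problem 2.** SUFFICIENTCIRCUIT

*Input:* Trial access to a network and a size bound.

*Output:* A *sufficient circuit* within that bound. This is a set of neurons such that, on every stimulus, silencing all other neurons preserves the output with probability at least $0.9$ over the background.

## §3 Complexity Analyses

Our upper bounds count both trials and computation. Our lower bounds count only trials and allow unlimited computation. Distance between distributions means total variation distance, and logarithms are to base 2.

The next definition adapts the virtual black-box notion of Barak et al. (2012).

**Definition 3** (Black-box family). Let $U(p,x)$ be a Boolean function of a *program* $p$ and a stimulus $x$. Networks $(\mathcal M_p)$ are *$\varepsilon$-black-box for $(k,e)$-trials* if there is a randomized simulator with the following property. Given any such trial, but not $p$, it makes one query to $U(p,\cdot)$. Its output is within distance $\varepsilon$ of that trial's outcome on $\mathcal M_p$.

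By coupling one trial at a time, $T$ adaptive trials can then be simulated within distance $T\varepsilon$.

**Standard tools.** We use three facts.

- *Hoeffding's inequality.* A sum of independent variables with ranges of lengths $b_i$ deviates from its mean by at least $t$, in a given direction, with probability at most $\exp(-2t^2/\sum b_i^2)$.
- *Bernstein's inequality.* For $0<t\le\rho$, a binomial variable with mean at most $\rho$ deviates from its mean by at least $t$ with probability at most $2\exp(-t^2/(3\rho))$.
- *Projected stochastic gradient descent* (Nemirovski et al., 2009). Take a convex function on a compact convex set of diameter $B$, with unbiased gradient estimates of norm at most $G$. Then $T$ steps yield a point whose expected value exceeds the minimum by at most $BG/\sqrt T$.

## §4 Complexity-Theoretic Results

### §4.1 When few electrodes suffice

Fix $k\ge3$. Call a non-input layer *costly* if it contains a non-rectifier and the preceding layer has more than $k$ neurons. The number $D$ of costly layers satisfies $D\le\min(L,N/k)$.

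**Theorem 1.** Using trials that record at most $k$ neurons and perturb none, an $\varepsilon$-replica can be found with probability at least $1-\varepsilon$ in time
$$(NA)^{O(D+1)}\,\varepsilon^{-O(1)}.$$

For polynomial range, the cost is thus polynomial in three cases: the hidden neurons are rectifiers, the depth is bounded, or a constant fraction of the neurons is recorded.

**Corollary 1.** Consider any adaptive experiment with $T$ fully observed trials whose perturbations keep activations in $[-A,A]$. It can be reproduced within distance $\varepsilon$ using the same stimuli and perturbations and only $k$ recordings per trial. The added cost is $(NA)^{O(D+1)}(T/\varepsilon)^{O(1)}$.

We first treat one neuron $h=f(w\cdot z)$. The vector $z$ has at most $N$ coordinates. A *rule* for the neuron is a function $g(z)$, clipped to $[-A,A]$. Its *error* is $\Pr[g(z)\ne h]$ in the true network.

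**Lemma 1.** For a rectifier, a rule with error at most $\eta$ can be found with probability at least $1-\eta$ in time $\operatorname{poly}(N,A,1/\eta)$, using three recordings per trial.

*Proof.* We use regression on the trials in which the neuron is active, with an ellipsoid test like that of Strehl and Littman (2007). Put
$$\Sigma=\mathbb E\big[\mathbf 1[h>0]\,zz^\top\big],\qquad b=\mathbb E[hz]=\Sigma w.$$
Each entry involves at most three neurons. Let $\tau=N/\eta$ and $\gamma=1/(100A^2N\tau)$. By Hoeffding's inequality, polynomially many trials give a symmetric $\hat\Sigma$ and a vector $\hat b$ with $\|\hat\Sigma-\Sigma\|\le\gamma$ and $\|\hat b-b\|\le\gamma$, except with probability $\eta$.

Set $S=\hat\Sigma+2\gamma I$ and $\hat w=S^{-1}\hat b$. Then $\Sigma+\gamma I\preceq S\preceq\Sigma+3\gamma I$, and
$$\|S(\hat w-w)\|=\|\hat b-b-(S-\Sigma)w\|\le4\gamma A\sqrt N.$$
Whenever $z^\top S^{-1}z\le\tau$, Cauchy–Schwarz gives
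$$|(\hat w-w)\cdot z|\le\sqrt\tau\,\|S^{1/2}(\hat w-w)\|\le4A\sqrt{\gamma N\tau}=0.4.$$
On these inputs the rule returns $\max(0,\operatorname{round}(\hat w\cdot z))$, which equals $h$. On other inputs it returns 0. It can err only when $h>0$ and $z^\top S^{-1}z>\tau$. By Markov's inequality, this has probability at most $\operatorname{tr}(S^{-1}\Sigma)/\tau\le N/\tau=\eta$. ∎

**Lemma 2.** Suppose we can sample a vector $z'$, with entries in $[-A,A]$, whose law is within distance $\theta$ of that of $z$. For any neuron, a rule with error at most $32NA^3\theta+\eta$ can be found with probability at least $1-\eta$ in time $\operatorname{poly}(N,A,1/\eta)$, using two recordings per trial.

*Proof.* This is a quantitative form of Chow's argument. It uses the matching loss of Auer et al. (1995) and gradients from partial observations, as in Cesa-Bianchi et al. (2011).

Clip $f$ to $[-A,A]$, which does not change $h$, and interpolate it linearly between integers. Put $F(t)=\int_0^tf$. For $u$ with entries in $[-A,A]$, define the convex function
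$$\Phi(u)=\mathbb E F(u\cdot z)-u\cdot\mathbb E[hz].$$
Then
$$\Phi(u)-\Phi(w)=\mathbb E\int_{w\cdot z}^{u\cdot z}(f(t)-h)\,dt\ \ge\ \tfrac18\Pr[f(\operatorname{round}(u\cdot z))\ne h].\tag{1}$$
Indeed, the integral is always nonnegative. If $j=\operatorname{round}(u\cdot z)$ has $f(j)>h$, the range of integration contains $[j-1,j-\frac12]$. There $f(t)-h\ge t-j+1$, which contributes $1/8$. The case $f(j)<h$ is symmetric.

Define $\Phi'$ by replacing $z$ with $z'$ in the first term of $\Phi$ only. Since $|F(u\cdot z)|\le NA^3$, we have $|\Phi-\Phi'|\le2NA^3\theta$. The gradient of $\Phi'$ is $\mathbb E[f(u\cdot z')z']-\mathbb E[hz]$. It has a bounded unbiased estimate from one sample of $z'$ and one two-neuron trial per coordinate.

Stochastic gradient descent finds $u$ with expected excess at most $\eta^2/8$ in polynomial time. By Markov's inequality, $\Phi'(u)\le\Phi'(w)+\eta/8$ except with probability $\eta$. Then $\Phi(u)-\Phi(w)\le4NA^3\theta+\eta/8$, and (1) gives the claim. ∎

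*Proof of Theorem 1.* Learn rules layer by layer and compose them. Let $\theta_\ell$ be the sum of their errors through layer $\ell$. The first mistake of the composed program occurs at a rule whose inputs are correct. The program is therefore correct through layer $\ell$ except with probability $\theta_\ell$.

For rectifiers use Lemma 1. For other neurons use Lemma 2. If their layer is not costly, sample $z$ exactly by recording the preceding layer. If it is costly, sample $z'$ by running the rules already learned on a fresh stimulus and background.

Each neuron adds at most $\eta$ to the total error. Each costly layer also multiplies the previous total by at most $33N^2A^3$. Hence $\theta_L\le(33N^2A^3)^DN\eta$, except with probability $N\eta$. Take $\eta=\varepsilon/(N(33N^2A^3)^D)$. ∎

*Proof of Corollary 1.* For each requested trial, fix its stimulus and perturbations. Perturbed neurons are known constants, so the preceding proof applies to the remaining neurons. Build an $\varepsilon/(2T)$-replica and evaluate it on a fresh background. This simulates the trial within distance $\varepsilon/T$. ∎

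### §4.2 When partial access reveals only behavior

Our main theorem shows that the growth of error with depth cannot be avoided.

**Theorem 2.** Let $U(p,x)$ be computed by a Boolean circuit with fan-in two, depth $d$, and size $|U|$, counting inputs. For all integers $k,e,n,r\ge2$ there are threshold networks $(\mathcal M_p)$ with the following properties.

1. They have depth $O(n+d)$, size $N\le k\log k\cdot\operatorname{poly}(e,n,r,|U|)$, and range $O(N)$. They differ only in whether certain weights equal 1 or 2.
2. On every stimulus $x$, with probability at least $1-r^{-n}$, the unperturbed network outputs $U(p,x)$ and a fixed polynomial-time decoder recovers $p$ from its activations.
3. They are $r^{-n}$-black-box for $(k,e)$-trials.

The simulator needs to know only what the networks have in common. The theorem therefore applies even to an experimenter who has the complete wiring diagram and the sign of every weight.

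Taking $U$ to be a universal circuit lets $p$ describe any circuit of a given size. Taking $r=2$, $e=n=|U|$, and $k$ a sufficiently large power of $|U|$ then gives the statement in the abstract. The next two theorems draw the consequences for Problems 1 and 2.

**Theorem 3.** Consider finding a $0.1$-replica with probability $0.9$ for threshold networks of size and range at most $N$, where $N$ is sufficiently large.

1. For each $\alpha\in(0,1)$ there are $c>0$ and $L_0$ such that, for depth at most $L$ with $L_0\le L\le N^c$, the worst case requires at least $N^{cL}$ trials of type $(N^{1-\alpha},N^c)$.
2. There is a constant $C$ such that, for depth $O(\log^2N)$, the worst case requires $\Omega(N^{\log N})$ trials of type $(N/\log^CN,\,2)$.

Together with Theorem 1, part 1 gives complexity $N^{\Theta(L)}$ for every recording budget from 3 to $N^{1-\alpha}$. Part 2 shows that a constant recorded fraction, which always suffices, cannot be reduced to an arbitrary inverse power of $\log N$.

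**Theorem 4.** For each $\alpha\in(0,1)$ there are $c>0$ and distributions over threshold networks of arbitrarily large size $N$ with these properties. One fully observed trial yields a sufficient circuit of size at most $N^\alpha$ with probability $1-o(1)$. An experimenter making at most $2^{N^c}$ trials of type $(N^c,N^c)$ finds one of size at most $N^{1-\alpha}$ with probability $o(1)$.

*Proof of Theorem 3.* Apply Theorem 2 to the constant function $U=0$ with a one-bit program. The transcripts of $T$ trials on $\mathcal M_0$ and $\mathcal M_1$ are within distance $2Tr^{-n}$.

Running the decoder on a replica's output identifies $p$ with probability at least $0.9(0.9-r^{-n})$. For the parameters below this exceeds $3/4$. The transcripts must then be at distance at least $1/2$, so $T\ge r^n/4$.

For part 1, take $k=\lceil N^{1-\alpha}\rceil$, $e=r=\lceil N^b\rceil$, and $n=\lfloor L/C'\rfloor$. A large constant $C'$ keeps the depth at most $L$. A small $b=b(\alpha)>0$ keeps the size and range at most $N$ whenever $L\le N^b$. Now choose $c$ small and $L_0$ large. For part 2, take $e=r=2$, $n=\lceil\log^2N\rceil$, and $k=\lceil N/\log^CN\rceil$ with $C$ large. ∎

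*Proof of Theorem 4.* For $x,x^*\in\{0,1\}^n$, let $U((b,x^*),x)=b\wedge\mathbf 1[x=x^*]$. Apply Theorem 2 with $k=n+1$, $e=n$, and $r=2$. Call the resulting networks *modules*. They have size $S=\operatorname{poly}(n)$.

Place $g=S^{\lceil2/\alpha\rceil}$ modules side by side, sharing only stimulus neurons, and output their OR. A uniformly random module $i^*$ has program $(1,x^*)$ with $x^*$ uniform. The others have the all-zero program. Then $g\le N\le gS+1$. It follows that $S+1\le N^\alpha$, $N^{1-\alpha}=o(g)$, and $n/2\ge N^c$ for some $c>0$.

On any stimulus, some other module fires with probability at most $g2^{-n}$. Module $i^*$ and the output neuron thus form a sufficient circuit. Decoding one fully observed trial identifies it with probability $1-o(1)$.

An $(n,n)$-trial is determined by independent $(n+1,n)$-trials on the modules, the extra recording being each module's output. Simulate $T\le2^{n/2}$ such trials and answer every query with 0. Simulation costs distance at most $Tg2^{-n}$. In the run with zero answers, $x^*$ is independent of all queries, so some answer is wrong with probability at most $Tg2^{-n}$. Up to distance $o(1)$, the proposed circuit is therefore independent of $(i^*,x^*)$.

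An independent circuit of size $o(g)$ contains the output of module $i^*$ with probability $o(1)$. Without that neuron, its behavior does not depend on $x^*$. It is then sufficient for at most one value of $x^*$, since it must usually output 1 on $x^*$ and 0 on every other stimulus. ∎

### §4.3 Proof of Theorem 2

The construction has four steps. We give a protocol that reads one secret bit, implement it with a shallow controller, mask the controller, and encode each neuron sparsely. Let $m\ge1$ be the length of $p$, and put
$$\varepsilon_0=r^{-n}/6,\qquad\kappa=e+\lceil\log(1/\varepsilon_0)\rceil+1.$$
In this proof, *polynomial* means polynomial in $e,n,r,|U|$, independently of $k$.

#### Step 1: Reading a weight without exposing it

We need to extrapolate polynomials slightly. Interpolation at squares is familiar from Kahn et al. (1996) and Špalek (2008). The link between low-degree polynomials and bounded observation is developed by Bogdanov et al. (2016).

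**Lemma 3.** Let $R\ge2$ be an integer and $H=1+2R\kappa^2$. There are $\delta\in(0,8/R]$ and distributions $\mu_+,\mu_-$ on $\{1,\dots,H\}$ such that every polynomial $g$ of degree at most $\kappa$ satisfies
$$g(-1)-g(1)=\delta\,(\mathbb E_{\mu_+}g-\mathbb E_{\mu_-}g).$$

*Proof.* Lagrange interpolation gives $g(-1)=\sum_{j=0}^\kappa\lambda_j\,g(1+2Rj^2)$, where
$$\lambda_j=\prod_{0\le i\le\kappa,\ i\ne j}\frac{i^2+1/R}{i^2-j^2}.$$
For $j\ge1$ we have
$$\prod_{1\le i\le\kappa,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\kappa!)^2}{(\kappa-j)!\,(\kappa+j)!}\le2.$$
Also $\prod_{i\ge1}(1+1/(Ri^2))\le\exp(\pi^2/12)<2.3$. Thus $0<|\lambda_j|\le4.6/(Rj^2)$, and $\sum_{j\ge1}|\lambda_j|\le8/R$.

The numbers $\lambda_0-1,\lambda_1,\dots,\lambda_\kappa$ sum to zero. Their positive and negative parts therefore have a common mass $\delta\le\sum_{j\ge1}|\lambda_j|$. Normalize these parts to obtain $\mu_+$ and $\mu_-$. ∎

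Fix $R=384mr$, so that $8\delta\le1/(6mr)$.

**Stages.** Let $s\in\{0,1\}$ be a secret bit. A *stage* has two populations of $P$ bits each, with $P$ even. A controller chooses integer *drives* $c_0,c_1\in[-H,H]$. Each bit of population $b$ is then 1 independently with probability $\frac12+\frac{c_b}{2H}$. Let $X_b$ be the population's sum. The stage's *vote* is
$$\operatorname{sign}(2X_s+X_{1-s}-3P/2),$$
with $\operatorname{sign}(0)=+1$. The weights of votes are the only place where secrets enter the construction.

The controller draws a uniform sign $y$ and makes one of three moves.

- *Idle:* set $(c_0,c_1)=(y,y)$.
- *Query:* set $(c_0,c_1)=(y,-y)$.
- *Push* with label $(t,\sigma)\in\{0,1\}\times\{+1,-1\}$: draw $a\sim\mu_\sigma$ and set $c_t=y$, $c_{1-t}=ay$.

The *ideal vote* is $\operatorname{sign}(2c_s+c_{1-s})$. It equals $y$ after an idle move or a push. After a query it equals $(-1)^sy$, which tells the controller $s$. In every move $|2c_s+c_{1-s}|\ge1$. By Hoeffding's inequality, the vote differs from the ideal vote with probability at most $\exp(-P/(10H^2))$. Choose a polynomial $P$ that makes this at most $\varepsilon_0/(mn)$.

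For the rest of this step, votes are ideal. An observer sees the vote and a fixed set of at most $\kappa$ bits from each population. Write $\mathsf I$, $\mathsf Q_s$, and $\mathsf B_{t,\sigma}$ for the laws of this observation under the three moves. Only $\mathsf Q_s$ depends on $s$. Moreover,
$$\mathsf Q_s=\mathsf I+\delta(\mathsf B_{s,+}-\mathsf B_{s,-}).\tag{2}$$

To see this, note that the vote is uniform under all four laws in (2). Condition on its value $y'$. In each case $c_s=y'$ and $c_{1-s}=ay'$, where respectively $a=-1$, $a=1$, $a\sim\mu_+$, and $a\sim\mu_-$. The probability of any observed pattern is a polynomial in $a$ of degree at most $\kappa$. Lemma 3 gives (2).

**The protocol.** A query leaves a trace of size at most $\delta$. A controller that already knew $s$ could cancel this trace using pushes. It would need that knowledge on only a small fraction of trials, and could obtain it from a rarer query at an earlier stage. We repeat this idea over $n$ stages.

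For labels $\omega_j=(t_j,\sigma_j)$, define $\nu_n=1$ and
$$\nu_{j-1}(\omega_j,\dots,\omega_n)=1-\tfrac12\,\sigma_j\,\mathbf 1[t_j=s]\,\nu_j(\omega_{j+1},\dots,\omega_n).\tag{3}$$
By backward induction, $0\le\nu_j\le2$. Averaging over the first sign shows that $\nu_j$ has mean 1. It is thus a probability density relative to uniform labels.

The controller draws $J\in\{1,\dots,n\}$ with probabilities $\pi_j$ proportional to $(8\delta)^{n-j}$. It idles before stage $J$ and queries at stage $J$. Now knowing $s$, it pushes at all later stages, with labels drawn according to $\nu_J$. Given these moves, the stages use independent randomness.

**Lemma 4.** With ideal votes, the controller always learns $s$. An observer of all votes and of at most $\kappa$ fixed bits in every population sees laws for $s=0$ and $s=1$ that are within distance $(8\delta)^n$.

*Proof.* The first claim holds because there is always a query.

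Let $\mathsf I_j$ be the law of the observations at stages $1,\dots,j$ when all are idle. Let $\mathsf C_j^s$ be their law at stages $j+1,\dots,n$ under pushes drawn from $\nu_j$. Let $\mathsf G_j$ be the corresponding law for uniform labels. Equation (3) gives
$$\mathsf C_{j-1}^s=\mathsf G_{j-1}-\tfrac18(\mathsf B_{s,+}-\mathsf B_{s,-})\otimes\mathsf C_j^s,$$
where the one-stage laws refer to stage $j$.

Put $\pi_0=8\delta\pi_1$, so that $\pi_{j-1}=8\delta\pi_j$ for every $j\ge1$. By (2), the event $J=j$ contributes
$$\pi_j\,\mathsf I_{j-1}\otimes\mathsf Q_s\otimes\mathsf C_j^s=\pi_j\,\mathsf I_j\otimes\mathsf C_j^s-\pi_{j-1}\,\mathsf I_{j-1}\otimes\mathsf C_{j-1}^s+\pi_{j-1}\,\mathsf I_{j-1}\otimes\mathsf G_{j-1}.$$
Summing over $j$, the first two terms telescope. The observer's law is
$$\pi_n\mathsf I_n+\sum_{j=0}^{n-1}\pi_j\,\mathsf I_j\otimes\mathsf G_j-\pi_0\,\mathsf C_0^s.$$
Only the last term depends on $s$, and $\pi_0=(8\delta)^n\pi_n\le(8\delta)^n$. ∎

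#### Step 2: A shallow controller

A *scheme* is an acyclic circuit on bits with four kinds of elements:

- stimulus bits;
- *dice*, each the one-hot code of an independent uniform element of $\mathbb Z_M$, where $M$ is a power of two;
- gates computing polynomials of degree at most two over $\mathbb F_2$, with any fan-in;
- votes, coded as bits, whose population bits are outputs of gates.

Its *ports* are the stimulus bits, the dice, the population bits, the votes, and an output gate. A whole die counts as one port.

**Lemma 5.** There is a scheme of polynomial size and depth $O(n+d)$, depending on $p$ only through its vote weights, such that the following hold on every stimulus $x$.

1. Except with probability $2\varepsilon_0$, designated gates hold $p$ and the output is $U(p,x)$.
2. The values at any fixed set of at most $\kappa$ ports are within distance $3\varepsilon_0$ of a law determined by that set, $x$, and $U(p,x)$.

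*Proof.* Run one independent protocol for each bit of $p$, in parallel, and evaluate $U$ on the results. Every Boolean gate of fan-in two is a quadratic polynomial.

Represent variables in one-hot code. Each bit of the code of a function of two variables is a sum of products of two indicators. Hence a function of constantly many variables with polynomial ranges costs constant depth and polynomial size. Call this a *lookup*.

*Labels.* Draw uniform labels $\omega_1,\dots,\omega_n$ and fair bits $\beta_1,\dots,\beta_n$. For each of the two possible values of $s$, compute flags by $\varphi_n=\beta_n$ and
$$\varphi_{j-1}=\begin{cases}\mathbf 1[\sigma_j=-1]&\text{if }\varphi_j=1\text{ and }t_j=s,\\ \beta_{j-1}&\text{otherwise.}\end{cases}$$
Backward induction using (3) gives $\Pr[\varphi_j=1\mid\omega]=\nu_j/2$.

After a query at $J<n$, use the flags for the value of $s$ just read. If $\varphi_{J+1}=1$ and $t_{J+1}=s$, reset $\sigma_{J+1}$ to $-1$. Given the later labels, label $J+1$ now equals $(s,\pm1)$ with probability $\frac14(1\mp\nu_{J+1}/2)$. Each of its other values has probability $\frac14$. The labels after $J$ therefore have density $\nu_J$.

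*Stages.* The drives at a stage are a lookup from $J$, a register for $s$, and that stage's sign, label, two flags, and two amplitudes drawn from $\mu_\pm$. A bit of population $b$ is $\mathbf 1[\tau\le H+c_b]$, with its own uniform $\tau\in\{1,\dots,2H\}$. Updating the register after the vote is another lookup.

The protocols thus have depth $O(n)$, given $V$ independent random variables with ranges of size at most $Z$. Both $V$ and $Z$ are polynomial.

*Hidden randomness.* We must generate these variables from dice that may be observed. Let $M$ be the least power of two with $M\ge6r\kappa V(n+Z)$. To produce one *digit*, use $n$ fresh groups of dice. In each group, one die selects among $M$ others, which is a quadratic operation. Add the $n$ selected values modulo $M$ by successive lookups.

Fix at most $\kappa$ ports. For a given digit, all its selected dice are among these ports with probability at most $(\kappa/M)^n$. Condition on all selectors and all observed dice. If every digit has an unobserved selected die, the digits are independent and uniform.

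Generate each required variable from $n$ digits. Read them as an integer below $M^n$, and compare it with the variable's cumulative probabilities, scaled by $M^n$ and rounded down. The comparisons run in parallel, digit by digit, in depth $O(n)$. Each bit of the variable's code is the XOR of two comparisons. Rounding costs distance at most $ZM^{-n}$. Thus, up to distance
$$V\big(n(\kappa/M)^n+ZM^{-n}\big)\le\varepsilon_0,$$
the variables have their intended joint law and are independent of the observed dice.

*Conclusion.* Replacing all $mn$ votes by ideal votes costs a further $\varepsilon_0$. After this replacement, the registers hold $p$ and the output is $U(p,x)$. This proves part 1. By Lemma 4, replacing the observations of each protocol by those for $s=0$ costs at most $m(8\delta)^n\le\varepsilon_0$ in total. This proves part 2. ∎

#### Step 3: Masking the controller

Next we hide everything except the ports. The construction is a variant of the masking method of Ishai et al. (2003).

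**Lemma 6.** The scheme can be implemented by a threshold network of polynomial size and depth $O(n+d)$, whose inputs are the stimulus and fair coins. Its weights, other than biases and vote weights, lie in $\{-1,0,1\}$. Its neurons are partitioned into *blocks*. For any fixed set of at most $\kappa$ blocks, their joint activations can be sampled exactly, without knowing $p$, from the values at a fixed set of at most $\kappa$ ports.

*Proof.* Put $q=2\kappa+1$. Represent each scheme bit $a$ by shares with $a_1\oplus\dots\oplus a_q=a$.

Expand a quadratic gate in the shares of its inputs as $\bigoplus_{i,j}\psi_{ij}$, where $\psi_{ij}$ uses only shares with index $i$ or $j$. The gate has two kinds of blocks.

- Block $(i,j)$ owns a fresh coin $\zeta_{ij}$ and computes $u_{ij}=\psi_{ij}\oplus\zeta_{ij}$.
- Block $(i)$ computes $a_i=\bigoplus_j(u_{ij}\oplus\zeta_{ji})$.

The masks cancel in the XOR of the $a_i$, so these shares are correct.

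Each port also has one block. For a population bit or the output, the block XORs the shares to obtain the plain value. For a stimulus bit, die, or vote, it produces the plain value and splits each of its bits into uniformly random shares. A die is decoded from $\log M$ coins, and a vote reads the plain population bits. All activations in a port block are determined by that port's shares.

Conjunctions take one threshold layer. Parities take two: compute $b_i=\mathbf 1[\text{sum}\ge i]$, then test $b_1-b_2+b_3-\dots\ge1$. Each block therefore has constant depth. Insert identity neurons to make the network layered, assigning them to the block that produced the relayed value.

Fix at most $\kappa$ blocks, and let $W$ be the set of share indices named by the gate blocks among them. Then $|W|\le2\kappa<q$. Condition on the dice. This fixes all scheme bits and leaves the masking coins independent. We process the scheme bits in order, generating the shares indexed by $W$ and the activations of the chosen blocks.

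At a quadratic gate, consider
$$(\zeta_{ij})_{j\in W}\quad\text{and}\quad(u_{ij})_{i\in W,\ j\notin W}.$$
Each uses a distinct fresh coin. They are therefore independent and uniform given all earlier coins. Together with the earlier shares indexed by $W$, they determine $u_{ij}$ for $i,j\in W$. Hence they determine the chosen blocks of this gate and its shares indexed by $W$.

For distinct $j,j'\notin W$, the unused coin $\zeta_{jj'}$ flips exactly $a_j$ and $a_{j'}$. Given everything generated so far, the remaining shares are thus uniform subject to the total XOR being $a$. If the gate is a port whose block was chosen, we can sample them from the port's value.

For a freshly split bit, the shares indexed by $W$ are likewise uniform. The others are uniform subject to the total XOR, and are needed only if its port block was chosen.

Every conditional law we used depends only on previously generated values and the chosen ports. ∎

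#### Step 4: Sparse coding

The last step reduces $k$ touches to at most $\kappa$ passive observations. It combines redundancy in the style of von Neumann (1956) with random placement of signals, an idea also used by Ishai et al. (2003).

Suppose the network of Lemma 6 uses $C$ coins. Replace each by the XOR of $\kappa+\lceil\log(C/\varepsilon_0)\rceil$ *raw coins*, placing the added neurons in that coin's block. Call the resulting network $\Lambda$ and its size $N_0$. Its weights have magnitude at most 2, and its biases $b_v$ have magnitude $O(N_0)$.

Let $K$ be a power of two with $2k\le K<4k$. Choose an even, polynomially bounded $\rho$ with
$$\rho\ge16N_0\kappa,\qquad2N_0\exp\big(-\rho/(768N_0^2)\big)\le\varepsilon_0.$$

**Construction.** A *spark* is the AND of $\log K$ private background neurons, relayed by identity neurons to the layer where it is needed. It is on with probability $1/K$.

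Replace every neuron $v$ of $\Lambda$, including its inputs, by $\rho K$ *copies*, each with a private spark. Give each raw coin $K$ additional *source sparks*. Give each stimulus neuron one relay in layer 1. Write $Y_v$ for the number of firing copies of $v$. A copy fires exactly when its spark is on and its *test* passes. The tests are as follows.

- For a stimulus bit, the relay is on.
- For a raw coin, at least one source spark is on.
- For any other neuron, $\sum_uw_{vu}Y_u+\rho(b_v+\frac12)\ge0$.

The output of $\mathcal M_p$ fires when at least $\rho/2$ copies of the output of $\Lambda$ fire.

A copy is a single threshold neuron. To obtain it, add $B\cdot(\text{spark}-1)$ to the linear form of its test, where $B=O(N)$ exceeds the form's maximum for every $p$. The depth is that of $\Lambda$ plus 3. The size is $O(N_0\rho K(\log K+n+d))$. Only the weights into copies of votes depend on $p$. This proves property 1.

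**Few touches matter.** Fix a $(k,e)$-trial. It determines the vector $x'$ carried by the stimulus relays.

A *unit* is either a copy together with all neurons of its spark, or all neurons of a source spark. Units include their private background neurons and are disjoint. Call a touched unit *live* if it contains an excited neuron or all its background bits were drawn as 1. In any other touched unit, the spark and copy stay off whatever is silenced. All activations of such a unit are determined by the trial and its own background bits.

At most $k\le K/2$ units are touched. The probability that at least $j$ of them draw all ones is at most $\binom kjK^{-j}\le2^{-j}$. Except with probability $\varepsilon_0$, there are therefore at most $\kappa-1$ live units. Condition on the background bits of all touched units, and assume this bound holds.

**The coins remain nearly fair.** Define each raw coin as the OR of its source sparks in the perturbed network. Under our conditioning, the raw coins are independent. Fewer than $\kappa$ are forced to 1. Each of the others is the OR of between $K/2$ and $K$ untouched sparks, so it equals 1 with probability in $[\frac14,\frac34]$.

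Each XOR of raw coins thus has bias at most $\varepsilon_0/C$. Replacing these XORs by fair coins, while keeping the conditional law of each group of raw coins given its XOR, costs distance at most $\varepsilon_0$.

**The computation is unchanged.** For each $v$, the number of untouched copies whose spark is on is binomial with mean in $[\rho-\frac12,\rho]$. By Bernstein's inequality, all these numbers are within $\rho/(16N_0)$ of their means, except with probability $\varepsilon_0$. Assume this event.

Let $h_v$ denote the activations of $\Lambda$ on $x'$ and the raw coins. We claim that the test for $v$ passes exactly when $h_v=1$, and that
$$|Y_v-\rho h_v|\le\frac\rho{16N_0}+\frac12+(\kappa-1)\le\frac\rho{8N_0}.\tag{4}$$
The tests for inputs are correct by definition. Whenever a test is correct, (4) follows from the binomial estimate and the bound on live units. If (4) holds in one layer, each test in the next differs from
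$$\rho\Big(\sum_uw_{vu}h_u+b_v+\tfrac12\Big)$$
by at most $2N_0\cdot\rho/(8N_0)=\rho/4$. Since $\sum_uw_{vu}h_u+b_v$ is an integer, that test is correct too. The claim follows by induction, and the final output equals that of $\Lambda$.

**Simulation.** The recordings are now determined by the trial, the conditioned bits, and the values $h_v$ at no more than $\kappa$ neurons of $\Lambda$. These are the output and the neurons with a live copy. The conditioning fixes this set.

The simulator draws the background bits of the touched units, giving an arbitrary answer if $\kappa$ or more units are live. Otherwise it identifies these neurons and their blocks, and queries $U(p,x')$. It samples the relevant ports using Lemma 5, the blocks using Lemma 6, and their raw coins conditionally on the XORs. It then computes the recordings.

The three approximations in this step cost $3\varepsilon_0$. Lemma 5 costs another $3\varepsilon_0$. The total is $r^{-n}$, which proves property 3.

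Finally, consider an unperturbed trial. By (4), the full activation vector gives every $h_v$ as $\mathbf 1[Y_v\ge\rho/2]$. XORing the shares of the designated gates gives $p$, and the output is $U(p,x)$. The coin approximation, the binomial estimate, and part 1 of Lemma 5 bound the failure probability by $4\varepsilon_0$. This proves property 2. ∎

## §5 Discussion

The value of full observability depends on what a neuron's output reveals. An active rectifier reports its summed input exactly, so it can be learned without a model of the neurons upstream. For the architecture of Adolfi et al. (2024), restricted to polynomial range, Corollary 1 confirms their doubt in a strong form. Any method based on recordings and perturbations can be run with three electrodes at polynomial extra cost.

A threshold neuron reports only a sign. Interpreting its correlations requires knowing the joint distribution of its inputs, and uncertainty about that distribution can grow polynomially every few layers. Theorem 3 shows that no experimental design avoids this growth in the worst case. For such networks the folklore is correct, and simultaneous observation can save superpolynomially many trials. General guarantees for stitching partial recordings must therefore assume more than coverage of all pairs, or even of all sets of $N^{0.99}$ neurons.

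The results have limits. The hard networks are constructed, and we do not claim that training or evolution produces them. The upper bounds use exact recordings and depend on the integer range, which can be exponential in depth after rational weights are rescaled. The lower bounds require touches to be chosen before each trial. They also allow far fewer excitations than recordings or lesions. It remains open whether they extend to nearly linear numbers of excitations, and where between $N/\operatorname{polylog}N$ and $\Omega(N)$ recordings the cost becomes polynomial.
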